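# A square-root law for the number of rounds in distributed AC optimal power flow

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how a network and its partition affect the number of rounds that alternating direction methods (ADMM) spend on the non-convex AC optimal power flow (OPF) problem. The governing quantity is $\kappa$, the total admittance of the tie lines times the largest effective resistance of the network. We give a single-loop method that weighs voltage differences above voltage sums and carries a second, leaking multiplier. On any topology and partition it reaches an $\eta$-KKT point, measured in energy norms, in $O(\sqrt\kappa/\eta^2)$ rounds. This requires linear independence of the active constraints at all feasible points, a feasible or nearly feasible start, and regional solvers that return non-increasing stationary points. The hidden constant depends on the instance but not on the partition. Under light loading and strongly convex costs the constant does not depend on the network either, and the global optimum is approached in $O(\sqrt\kappa\log(1/\eta))$ rounds. For that class the exponent $1/2$ is optimal among all distributed algorithms. In contrast, on every network with a uniform R/X ratio and for every partition, ADMM with equal weights and bounded non-decreasing penalties has an instance with time constant at least of order $\kappa^2$. On a uniform feeder with $N$ single-bus regions, the comparison is $N$ against $N^4$.

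**Keywords:** Alternating direction method of multipliers; Distributed processing; Effective resistance; Network partitioning; Optimal power flow; Round complexity

## Introduction

Decentralized operation of a power grid is practical only if its controllers can agree after a moderate number of message exchanges. For optimal power flow, the most common way to seek this agreement is to let each region solve its own non-convex problem and to reconcile the boundary voltages by ADMM [1-4]. Experience shows that the number of rounds depends heavily on the network, on the partition and on the tuning [3-5].

Erseghe [1] obtained a marked speed-up from two devices. The voltage difference across a tie line is weighted more than the voltage sum, and the penalty is increased geometrically. The speed-up was observed but not explained. With an unbounded penalty, feasibility of the limit was not proved, and a small optimality gap remained in the experiments. That paper ends by asking how to close the gap, how to choose the partition, and how to deal with large networks.

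Later theory has concentrated on the dependence on the accuracy $\eta$. The two-level ADMM of Sun and Sun [6] needs $O(\eta^{-4})$ rounds, or $O(\eta^{-3})$ with bounded multipliers. Lin, Yang, Chen and Ma [7] recently proved $O(\eta^{-2})$ for fixed-penalty ADMM under a subtransversality condition, with a constant that may depend on the penalty and the trajectory. Pan [8] tracks the number of blocks, at slower rates in $\eta$. These works use weaker or different regularity assumptions than ours, and the exponent of $\eta$ is not our contribution. To our knowledge, no bound for the non-convex AC problem in terms of the electrical network and its partition was available. Optimal network dependence is known for consensus problems without local constraints, where it is obtained from inner Chebyshev loops [9,10].

In this paper we obtain such bounds from above and below. Define

$$\kappa=(\text{largest effective resistance})\times\sum_{\text{tie lines}}|y_{ij}| .$$

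- A single-loop method reaches an $\eta$-KKT point in $O(\sqrt\kappa/\eta^2)$ rounds on regular instances, from a nearly feasible start, with a constant independent of the partition (Theorem 3).
- Under light loading and strongly convex costs, it approaches the global optimum in $O(\sqrt\kappa\log(1/\eta))$ rounds (Theorem 4). On a feeder, every algorithm needs $\sqrt\kappa/2$ rounds (Theorem 6).
- On unloaded networks with a uniform R/X ratio, ADMM with non-decreasing penalties can need order $\kappa^2$ rounds if it uses neither device of [1]. It can need order $\kappa$ if it uses only one, where for the weighting alone we assume single-bus regions (Theorem 5).

The key observation is that geometric growth of the penalty makes the scaled multiplier leak. The leak damps the slow oscillations of ADMM, and we prove that it gives fast convergence to a feasible point (Theorem 2). Growth also freezes the iterates before they become stationary. We therefore keep the leak, fix the penalty, and add a multiplier that does not leak.

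Several ingredients have precedents. For two subspaces, the ADMM rate is the cosine of the Friedrichs angle [11], and relaxed projection methods can be quadratically faster [12]. Damped reflections are used in phase retrieval [13], and a damped multiplier appears in the inner loop of [6]. Parallel filters in convex primal-dual dynamics were studied in [14]. Adding squared increments to a Lagrangian to form a potential function follows [15]. Our ratio of weights is analogous to the Robin parameter of optimized Schwarz methods [16].

We proceed as follows. The OPF problem is first put in networked form. The method is then analyzed abstractly and applied to OPF, and the last part is devoted to lower bounds. The letters $c$ and $C$ denote positive absolute constants, which we have not optimized.

## The OPF problem

### Standard formulation

Consider a connected network with buses $0,\dots,N$, line admittances $y_{ij}\ne0$ and shunts $y_i$, so that $(YV)_i=y_iV_i+\sum_j y_{ij}(V_i-V_j)$. A *state* $\xi=(V,s)$ collects the complex voltages and power injections. The problem is

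$$
\begin{aligned}
\min\ & F(\xi)=\sum_i f_i(s_i)\\
\text{s.t. }& K_i(\xi):=(YV)_i-(s_i/V_i)^*=0,\\
& s_i\in\mathcal S_i,\qquad \underline V_i\le |V_i|\le \overline V_i .
\end{aligned}\tag{1}
$$

Each $\mathcal S_i$ is a compact, possibly degenerate, rectangle of active and reactive powers, and $\frac12\le\underline V_i\le\overline V_i\le2$. A state satisfying the last line of (1) is *admissible*. Complex spaces carry the real inner product $\langle a,b\rangle=\operatorname{Re}\sum a_i^*b_i$.

Let $g_{ij}=|y_{ij}|$ and $\mathcal E(v)=\sum_{\text{lines}}g_{ij}|v_i-v_j|^2$. We choose the power base so that the largest effective resistance between two buses, for the conductances $g_{ij}$, equals 1. Then $|v_i-v_j|^2\le\mathcal E(v)$ for all $i,j$. The norm $\|v\|_D^2=|v_0|^2+\mathcal E(v)$ therefore satisfies $\|v\|_\infty\le\sqrt2\,\|v\|_D$.

Fix a set $\mathcal B$ of buses, meant to contain those whose voltage limits can bind. Fix sizes $m_i>0$ such that $|s|\le m_i$ on $\mathcal S_i$ and $m_i\ge1$ for $i\in\mathcal B$, and let

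$$M=1+\sum_i m_i .$$

The costs have Lipschitz gradients and need not be convex. After shifts and a common rescaling, on $\mathcal S_i$ we have $\min f_i=0$ and $|\nabla f_i|\le1$, and $\nabla f_i$ is $1/m_i$-Lipschitz.

For a perturbation $h=(h^V,h^s)$ of the state we use

$$\|h\|_1^2=\|h^V\|_D^2+\sum_i\frac{|h_i^s|^2}{m_i},\qquad |h|_m^2=\sum_i\Big(m_i|h_i^V|^2+\frac{|h_i^s|^2}{m_i}\Big)\le 2M\|h\|_1^2 .$$

The dual norm of $\|\cdot\|_1$ is $\|\cdot\|_*$. Violation of Kirchhoff's law is measured by the *defect*

$$\operatorname{def}(\xi)=\max\{\langle\nu,K(\xi)\rangle:\|\nu\|_D\le1\}.$$

For multipliers $\pi=(\nu,\alpha,\beta)$, let $|\pi|=\|\nu\|_D+\|\alpha\|_\infty$, and let $J(\xi)^T\pi$ be the linear form

$$h\mapsto\langle\nu,DK(\xi)h\rangle+2\sum_i\alpha_i\langle V_i,h_i^V\rangle+\langle\beta,h^s\rangle .$$

We call $\pi$ *proper* at $\xi$ if $\alpha$ and $\beta$ are supported on the limits active at $\xi$ and have the usual signs. An admissible $\xi$ is an *$\eta$-KKT point* if $\operatorname{def}(\xi)\le\eta$ and $\|\nabla F(\xi)+J(\xi)^T\pi\|_*\le\eta$ for some proper $\pi$.

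**Definition (Regularity).** Let $\Gamma\ge1$. The instance is *$\Gamma$-regular* if the following holds for all admissible $\xi,\xi'$ with $\operatorname{def}(\xi)\le1/\Gamma$ and $|\xi-\xi'|_m\le1/\Gamma$.

1. No voltage limit outside $\mathcal B$ is active at $\xi$.
2. We have $|\pi|\le\Gamma\|J(\xi)^T\pi\|_*$ whenever $\alpha$ is supported in $\mathcal B$ and $(\alpha,\beta)$ is supported on limits active at $\xi$ or at $\xi'$.

This is a quantitative form of the linear independence constraint qualification (LICQ), whose genericity for OPF is studied in [17]. Suppose that LICQ holds at every feasible point, and that $\mathcal B$ contains every bus whose voltage limit is active at some feasible point. Then some finite $\Gamma$ works. Otherwise, violating pairs for $\Gamma\to\infty$ would accumulate at a feasible point. Along a subsequence their active limits are active at that point. This contradicts either the choice of $\mathcal B$ or, after normalizing $\pi$, LICQ.

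None of these notions involves a partition.

### Region-based formulation

Partition the buses into at least two regions. A line joining two regions is a *tie*, and

$$\kappa=\sum_{\text{ties}}g_{ij}.$$

Taking for $v$ the indicator of a region shows that $\kappa\ge1$.

For each tie $\{i,j\}$, the region of $i$ keeps a copy $\hat V_{ij}$ of $V_j$, and the region of $j$ keeps a copy $\hat V_{ji}$ of $V_i$. Let $\hat K_i$ be $K_i$ with external voltages replaced by their copies. The regional constraints are $\hat K_i=0$ and the limits in (1). No limits are placed on the copies, since duplicated limits would destroy linear independence.

### Capturing the power flow

Following [1], each end of a tie contributes the coordinates

$$x_{ij}^-=\rho_{ij}(V_i-\hat V_{ij}),\qquad x_{ij}^+=\zeta_{ij}(V_i+\hat V_{ij}).\tag{2}$$

We choose the weights

$$\rho_{ij}=\sqrt{g_{ij}},\qquad \zeta_{ij}=\sqrt{g_{ij}/\kappa}.\tag{3}$$

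We also append the private coordinates $\sqrt{m_i}\,V_i$ and $s_i/\sqrt{m_i}$ for each bus. They will act as a proximal term. The resulting vector $x$ is an injective linear image of $(V,s,\hat V)$.

Let $\mathcal X$ be the set of vectors $x$ satisfying the regional constraints. It is a product over the regions. Let

$$\mathcal Z=\{x:\ x_{ij}^-=-x_{ji}^-,\ x_{ij}^+=x_{ji}^+\text{ for all ties}\}.$$

The orthogonal projector $L$ onto $\mathcal Z$ is computed by one exchange across each tie. With the copy errors $\omega_{ij}=\hat V_{ij}-V_j$, the mismatch $r=x-Lx$ satisfies

$$\|r\|^2=\frac12\sum_{\text{ties}}\Big(\rho_{ij}^2|\omega_{ij}+\omega_{ji}|^2+\zeta_{ij}^2|\omega_{ij}-\omega_{ji}|^2\Big).\tag{4}$$

Hence (1) is equivalent to minimizing $F$ over $\mathcal X\cap\mathcal Z$.

## The distributed approach

### Reference optimization problem

Let $\mathcal X$ be a closed subset of a Euclidean space, and let $\mathcal Z$ be a subspace with orthogonal projector $L$. We consider

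$$\min F(x)\quad\text{s.t. } x\in\mathcal X\cap\mathcal Z .$$

Denote by $\mathcal N(x)$ the regular normal cone of $\mathcal X$ at $x$. For constants $\Omega,\chi\ge1$, assume that the tube

$$\mathcal T=\{x\in\mathcal X:\ \chi\|x-Lx\|\le1/\Omega\}$$

is compact, and that the following hypotheses hold.

**(H1)** On the convex hull of $\mathcal X$, we have $0\le F\le\Omega$, $\nabla F\in\mathcal Z$ and $\|\nabla F\|\le\Omega$, and $\nabla F$ is $\Omega$-Lipschitz.

**(H2)** For $x\in\mathcal T$, $n\in\mathcal N(x)$ and $x'\in\mathcal X$,
$$\langle n,x'-x\rangle\le\Omega\|Ln\|\,\|x'-x\|^2 .$$

**(H3)** For $x,x'\in\mathcal T$, $n\in\mathcal N(x)$ and $n'\in\mathcal N(x')$,
$$\|n-n'\|\le\Omega\chi\Big(\|L(n-n')\|+(\|Ln\|+\|Ln'\|)\|x-x'\|\Big).$$

Taking $x'=x$ and $n'=0$ in (H3) gives $\|n\|\le\Omega\chi\|Ln\|$. Thus $\chi$ measures how small the angle between $\mathcal X$ and $\mathcal Z$ can be. It is essential that $\chi$ does not appear in (H2).

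### Alternating direction search with a leaking multiplier

Throughout, $z_t=Lx_t$ and $r_t=x_t-z_t$. With a variable penalty and no clipping of the multipliers, the iteration of [1] is

$$x_{t+1}\in\arg\min_{x\in\mathcal X}\ F(x)+\frac{\epsilon_{t+1}}2\Big\|x-z_t+\frac{\lambda_t}{\epsilon_{t+1}}\Big\|^2,\qquad \lambda_{t+1}=\lambda_t+\epsilon_{t+1}r_{t+1}.\tag{5}$$

If $\epsilon_{t+1}=\epsilon_t/(1-\delta)$, then $q_t=\lambda_t/\epsilon_t$ obeys $q_{t+1}=(1-\delta)q_t+r_{t+1}$. Our method retains this recursion at a fixed penalty.

---

**Algorithm 1:** Search with two multipliers

Start from $x_0\in\mathcal X$ and $p_0=q_0=0$. For $t=0,1,\dots$:

1. Compute $x_{t+1}\in\arg\min_{x\in\mathcal X}\ F(x)+\frac\epsilon2\big\|x-z_t+\frac12(p_t+(1-\delta)q_t)\big\|^2$.
2. Set $z_{t+1}=Lx_{t+1}$ and $r_{t+1}=x_{t+1}-z_{t+1}$.
3. Set $p_{t+1}=p_t+r_{t+1}$ and $q_{t+1}=(1-\delta)q_t+r_{t+1}$.

---

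Global minimization is not required. As in [1,6], we make the following assumption on the solver.

**(S)** The point $x_{t+1}$ is stationary for its subproblem, meaning that the negative gradient lies in $\mathcal N(x_{t+1})$. Its subproblem objective is no larger than that of $x_t$.

Any local minimizer is stationary in this sense. The parameters are

$$\sigma=\frac1{200},\qquad\delta=\frac\sigma{\Omega\chi},\qquad\varrho=\frac{\sigma\delta}{8\Omega},\qquad\epsilon=\frac{\delta\Omega}{\varrho^2}=\frac{64\,\Omega^4\chi}{\sigma^3}.\tag{6}$$

Note that $\Omega/\epsilon\le\sigma\varrho/8$.

### Convergence guarantees

Let $d_t=z_t-z_{t-1}$ for $t\ge1$, and $d_0=-\nabla F(x_0)/\epsilon$. Define

$$u_t=\tfrac12(p_t+q_t),\qquad e_t=r_t-\delta q_t,\qquad n_t=-\nabla F(x_t)-\epsilon(d_t+u_t),$$

$$E_t=\|d_t\|^2+\tfrac12\|r_t\|^2+\tfrac12\|e_t\|^2 .$$

By (S), $n_t\in\mathcal N(x_t)$ for $t\ge1$, and $n_0=0$.

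**Theorem 1. (Fixed penalty)** *Assume (H1)-(H3), (S) and $\|r_0\|\le\varrho/2$. Then Algorithm 1 satisfies $x_t\in\mathcal T$ and $\|Ln_t\|\le\sigma\delta\epsilon$ for all $t$, and*

$$\sum_{t\ge1}\epsilon^2E_t\le11\,\Omega\epsilon .$$

*Let $F^\star$ be the optimal value. If, for some $\Theta\ge1$ and all $t\ge1$,*

$$F(x_t)+\epsilon\langle u_t,r_t\rangle-F^\star\le\Theta\epsilon^2E_t,\tag{7}$$

*then $\sum_{t>T}\epsilon^2E_t\le11\,\Omega\epsilon\exp(-T/(26\Theta\epsilon))$ for every integer $T\ge0$.*

**Proof of Theorem 1.** Unprimed symbols refer to time $t$, primed symbols to time $t+1$, and $\Delta$ to their difference. The vectors $d$ and $\nabla F$ lie in $\mathcal Z$, while $r,p,q,u,e$ lie in $\mathcal Z^\perp$. The updates give

$$\Delta x=d'+\Delta r,\quad\Delta q=e+\Delta r,\quad e'=(1-\delta)\Delta q,\quad\Delta u=\tfrac12(r+e)+\Delta r=\tfrac12(r'+\Delta q).\tag{8}$$

Call $t$ *safe* if $\|d_t\|\le5\varrho$ and $\|r_t\|\le6\varrho$. At a safe time, (6) gives $x_t\in\mathcal T$ and $\|Ln_t\|\le\Omega+5\epsilon\varrho$. Using also (H3), we get

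$$\Omega(1+\|Ln_t\|)\le\sigma\delta\epsilon,\qquad\delta\|u_t\|\le\sigma(\|d_t\|+\Omega/\epsilon).\tag{9}$$

We prove by induction that $E_t\le\varrho^2$, which implies that $t$ is safe. This holds at $t=0$. Assume that it holds up to time $t$.

*Step 1: length of a step.* The gradient at $x_t$ of the subproblem objective, divided by $\epsilon$, is $\frac12(r+e)-d-n/\epsilon$. Also $\|\frac12(r+e)-d\|\le\sqrt E$. From (S), (H1), (H2) and (9),

$$0\ge-\sqrt E\,\|\Delta x\|+(\tfrac12-\sigma\delta)\|\Delta x\|^2 .$$

Hence

$$\|\Delta x\|\le3\sqrt E .\tag{10}$$

By (8), $\sqrt{E'}\le\sqrt E+\|\Delta x\|\le4\varrho$. So $t+1$ is safe.

*Step 2: dissipation by the leak.* Apply (H2) at both points, and use (H1) and (9). This gives $\langle d'-d+\Delta u,\Delta x\rangle\le2\sigma\delta\|\Delta x\|^2$. By (8), twice the left side is at least

$$\|d'\|^2-\|d\|^2+\tfrac12(\|r'\|^2-\|r\|^2)+\tfrac12(\|\Delta q\|^2-\|e\|^2)+\|\Delta r\|^2 .$$

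Since $\|\Delta q\|^2\ge(1+2\delta)\|e'\|^2$, we obtain

$$E'-E+\delta\|e'\|^2+\|\Delta r\|^2\le4\sigma\delta(\|d'\|^2+\|\Delta r\|^2).\tag{11}$$

*Step 3: the Lagrangian.* Let $\Lambda_t=F(x_t)/\epsilon+\langle u_t,r_t\rangle$. By (H1), and (H2) at $x_{t+1}$,

$$\Delta F/\epsilon\le-\|d'\|^2-\langle u',\Delta r\rangle+\sigma\delta\|\Delta x\|^2 .$$

Therefore $\Delta\Lambda\le-\|d'\|^2+\langle\Delta u,r\rangle+\sigma\delta\|\Delta x\|^2$. From $\|\Delta u\|\le\frac12\|r'\|+\|e'\|$ and $r=r'-\Delta r$,

$$\langle\Delta u,r\rangle\le\tfrac54\|r'\|^2+\|e'\|^2+\|\Delta r\|^2 .$$

Substituting $r'=e'+\delta q'$ yields

$$\Delta\Lambda\le-(1-\sigma)\|d'\|^2+4\|e'\|^2+3\delta^2\|q'\|^2+2\|\Delta r\|^2 .\tag{12}$$

*Step 4: the leaking multiplier.* Extend $x_j,d_j,u_j,n_j,E_j$ to $j<0$ by their values at $0$. Let $w_k=\frac\delta2(1-\frac\delta2)^k$, so that $\sum_{k\ge0}w_k=1$, and let $\bar E_t=\sum_{k\ge0}w_kE_{t-k}$.

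The updates give $q'=(1-\frac\delta2)q+\Delta u$. Consequently

$$q_{t+1}=\sum_{k\ge0}w_k(u_{t+1}-u_{t-k}).$$

We apply (H3) to the times $t+1$ and $t-k$, which may be far apart. With (H1), (9) and (10), this gives

$$\delta\|u_{t+1}-u_{t-k}\|\le\sigma\Big(\sqrt{E_{t+1}}+\sqrt{E_{t-k}}+6\sigma\delta\sum_{l=0}^k\sqrt{E_{t-l}}\Big).$$

Average with the weights $w_k$, and use $\sum_{k\ge l}w_k=2w_l/\delta$ and Jensen's inequality. We find $\delta\|q'\|\le\sigma\big(\sqrt{E'}+(1+12\sigma)\sqrt{\bar E}\big)$, and so

$$\delta^2\|q'\|^2\le3\sigma^2(E'+\bar E).\tag{13}$$

*Step 5: the potential.* Add (11) to $\delta/8$ times (12). The coefficient of $\|\Delta r\|^2$ is negative, and we get

$$\Delta E+\tfrac\delta8\Delta\Lambda\le-\tfrac\delta{10}\|d'\|^2-\tfrac\delta2\|e'\|^2+\tfrac{3\delta}8\,\delta^2\|q'\|^2\le-\tfrac\delta{10}E'+\tfrac\delta2\,\delta^2\|q'\|^2 .$$

The second inequality uses $E'\le\|d'\|^2+\frac32\|e'\|^2+\delta^2\|q'\|^2$. Define

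$$\Phi_t=E_t+\tfrac\delta8\Lambda_t+\tfrac1{10}\bar E_t .$$

From (13) and $\Delta\bar E=\frac\delta2(E'-\bar E)$,

$$\Phi_{t+1}\le\Phi_t-\tfrac\delta{25}(E_{t+1}+\bar E_t).\tag{14}$$

By (6), $\Phi_0\le0.41\varrho^2$. At a safe time, (9) gives $\delta|\langle u,r\rangle|\le36\sigma\varrho^2$, and hence $\Phi\ge E-\varrho^2/40$. It follows that $E_{t+1}\le\varrho^2$, which closes the induction. Summing (14) gives $\sum_{t\ge1}E_t\le11\varrho^2/\delta$, and this is the first claim.

For the second claim, let $U_t=\Phi_t-\delta F^\star/(8\epsilon)$. We have $E_t\to0$ and $\bar E_t\to0$, and $u_t$ is bounded. Since $\mathcal T$ is compact, $x_t$ has limit points, and all of them are feasible. So the non-increasing sequence $U_t$ is non-negative.

By (7) and $\delta\epsilon\ge3$, we have $U_{t+1}\le\Theta\delta\epsilon(E_{t+1}+\bar E_t)$. Then (14) gives $U_{t+1}\le U_t/(1+1/(25\Theta\epsilon))$. Finally, $\sum_{t>T}E_t\le25U_T/\delta$ and $U_0\le0.41\varrho^2$. $\square$

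The same mechanism governs the iteration of [1] when the penalty is increased in every round.

**Theorem 2. (Growing penalty)** *Assume (H1)-(H3), (S) and $\|r_0\|\le\varrho/2$. Run (5) with $\lambda_0=0$ and $\epsilon_t=\epsilon(1-\delta)^{-t}$. Then $x_t$ converges to a point $x_\infty\in\mathcal X\cap\mathcal Z$, and*

$$\|r_t\|\le2\varrho\,e^{-\delta t/13},\qquad\|x_t-x_\infty\|\le\Omega^{-1}e^{-\delta t/13}.$$

**Proof of Theorem 2.** Let $q_t=\lambda_t/\epsilon_t$, define $d_t$ and $e_t$ as before, and put

$$n_t=-\nabla F(x_t)-\epsilon_t(d_t+q_t),\qquad a_t=\Omega/\epsilon_t,\qquad G_t=\|d_t\|^2+\|e_t\|^2 .$$

The first three identities in (8) remain valid. At safe times, (9) holds with $\epsilon_t$ and $q_t$ in place of $\epsilon$ and $u_t$. In particular, $\|r\|\le\|e\|+\sigma(\|d\|+a)$.

Suppose that $t$ is safe and $G_t\le\varrho^2$, as is true at $t=0$. The subproblem gradient at $x_t$, divided by $\epsilon_{t+1}$, is $e-d-(n+\delta\nabla F)/\epsilon_t$. As in Step 1,

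$$\|\Delta x\|\le3(\sqrt G+\delta a)\le4\varrho .$$

Since $\|r\|\le2\varrho$, the time $t+1$ is safe.

Apply (H2) to $n/\epsilon_t$ and $n'/\epsilon_{t+1}$. This gives $\langle d'-d+\Delta q,\Delta x\rangle\le2\sigma\delta\|\Delta x\|^2+\delta a\|\Delta x\|$. As in Step 2,

$$G'-G+2\delta\|e'\|^2+\|\Delta r\|^2\le5\sigma\delta\|\Delta x\|^2+\delta a^2/\sigma .$$

Hypothesis (H2) at $x_{t+1}$ gives $\|d'\|^2+\langle q',\Delta r\rangle\le\sigma\delta\|\Delta x\|^2+a\|\Delta x\|$. Moreover,

$$\langle\Delta q,r\rangle\le2\|e'\|\big(\|e'\|+\sigma\|d'\|+\sigma a+\|\Delta r\|\big).$$

Adding the last two inequalities and applying Young's inequality,

$$\langle q',r'\rangle-\langle q,r\rangle\le-(1-3\sigma)\|d'\|^2+4\|e'\|^2+2\|\Delta r\|^2+a^2/\sigma .$$

Therefore $W=G+\frac\delta4\langle q,r\rangle+2a^2/\sigma$ satisfies $W'\le W-\frac\delta5G'-2\delta a'^2/\sigma$. At safe times $\delta|\langle q,r\rangle|\le3\sigma(G+a^2)$, so

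$$(1-\sigma)(G+a^2)\le W\le(1+\sigma)G+3a^2/\sigma .$$

Hence $W'\le W/(1+\delta/6)$. Since $W_0\le\varrho^2/3$, the induction closes, and $G_t+a_t^2\le\varrho^2e^{-2\delta t/13}$. This bounds $\|r_t\|$. It also gives $\|x_{t+1}-x_t\|\le4\varrho e^{-\delta t/13}$, and summing these steps completes the proof. $\square$

With these parameters the limit lies within $1/\Omega$ of the start, whatever the cost. It is therefore not stationary in general. The second multiplier of Algorithm 1 removes this obstruction.

## The distributed OPF algorithm

Apply Algorithm 1 to the formulation (2)-(3). In one round, each region solves its own OPF with a quadratic term added, and sends two complex numbers across each of its ties. We now verify (H1)-(H3) with $\chi=\sqrt\kappa$.

**Lemma. (Network geometry)** *Let the instance be $\Gamma$-regular. For every partition, $\mathcal T$ is compact and (H1)-(H3) hold with $\chi=\sqrt\kappa$ and $\Omega=C_0\Gamma^2M$, where $C_0$ is an absolute constant.*

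**Proof of the Lemma.** Hypothesis (H1) follows from the normalization of the costs, since $F$ depends only on the private coordinates $s_i/\sqrt{m_i}$. Compactness of $\mathcal T$ follows from (4).

For a state or perturbation $h$, let $Ah\in\mathcal Z$ be the vector $x$ in which all copies are exact. By (3),

$$\|Ah\|^2\le2\mathcal E(h^V)+8\|h^V\|_\infty^2+|h|_m^2\le25M\|h\|_1^2 .\tag{15}$$

*Defect.* Let $x\in\mathcal X$ have state $\xi$. Then $K_i(\xi)=\sum_jy_{ij}\omega_{ij}$, the sum running over the ties at $i$. Thus

$$\langle\nu,K(\xi)\rangle=\frac12\sum_{\text{ties}}\Big(\langle\nu_i+\nu_j,\,y_{ij}(\omega_{ij}+\omega_{ji})\rangle+\langle\nu_i-\nu_j,\,y_{ij}(\omega_{ij}-\omega_{ji})\rangle\Big).$$

We apply the Cauchy-Schwarz inequality, with $\sum_{\text{ties}}g_{ij}|\nu_i+\nu_j|^2\le8\kappa\|\nu\|_D^2$ for the first terms and $\mathcal E(\nu)\le\|\nu\|_D^2$ for the second. By (4), this gives the first of the bounds

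$$\operatorname{def}(\xi)\le3\sqrt\kappa\,\|r\|,\qquad\|x-A\xi\|\le\sqrt{2\kappa}\,\|r\| .\tag{16}$$

The second follows directly from (2)-(4). In particular, $\operatorname{def}(\xi)\le1/\Gamma$ on $\mathcal T$.

*Normals.* At $x\in\mathcal T$, the active regional constraints have linearly independent gradients. Indeed, evaluating a vanishing combination along exact copies gives $J(\xi)^T\pi=0$. Regularity forces $\nu=0$ and $\alpha=0$, and then $\beta=0$.

Under linear independence, the regular normals are the combinations of active gradients with the usual signs ([18], Theorem 6.14). So each $n\in\mathcal N(x)$ has a proper $\pi$, with $\alpha$ supported in $\mathcal B$, such that $\langle n,\cdot\rangle$, as a form in $(V,s,\hat V)$, is the derivative of

$$\langle\nu,\hat K\rangle+\sum_i\alpha_i|V_i|^2+\langle\beta,s\rangle .$$

In particular, $(J(\xi)^T\pi)(h)=\langle n,Ah\rangle=\langle Ln,Ah\rangle$. Regularity and (15) give

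$$|\pi|\le5\Gamma\sqrt M\,\|Ln\| .\tag{17}$$

*Proof of (H2).* Let $x'\in\mathcal X$, and write $\Delta=\xi'-\xi$. The only nonlinear term in $\hat K_i$ is the conjugate of $s_i/V_i$. The Taylor remainder of $s_i/V_i$ is

$$-\frac{\Delta V_i\,(\Delta s_i-s_i\Delta V_i/V_i)}{V_iV_i'} .$$

We have $\hat K=0$ at both points. Properness gives $\alpha_i(|V_i'|^2-|V_i|^2)\le0$ and $\langle\beta,\Delta s\rangle\le0$. Therefore

$$\langle n,x'-x\rangle\le\|\nu\|_\infty\sum_i\big(4|\Delta V_i||\Delta s_i|+8m_i|\Delta V_i|^2\big)+\sum_{i\in\mathcal B}|\alpha_i||\Delta V_i|^2 .\tag{18}$$

The right side is at most $15|\pi|\,|\Delta|_m^2$, and $|\Delta|_m\le\|x'-x\|$. With (17), this proves (H2).

*Proof of (H3).* On a tie $\{i,j\}$, write

$$n_{ij}^-=a+\tilde a,\quad n_{ji}^-=-a+\tilde a,\quad n_{ij}^+=b+\tilde b,\quad n_{ji}^+=b-\tilde b .$$

Here $a,b$ are the components of $Ln$, and $\tilde a,\tilde b$ those of $n-Ln$. Differentiation with respect to $\hat V_{ij}$ gives $-\rho_{ij}n_{ij}^-+\zeta_{ij}n_{ij}^+=-y_{ij}^*\nu_i$, and likewise at the other end. Solving these two equations,

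$$\tilde a=\frac b{\sqrt\kappa}+\frac{y_{ij}^*(\nu_i+\nu_j)}{2\sqrt{g_{ij}}},\qquad\tilde b=\sqrt\kappa\Big(a-\frac{y_{ij}^*(\nu_i-\nu_j)}{2\sqrt{g_{ij}}}\Big).$$

Summing over the ties, $\|n-Ln\|^2\le2\kappa\|Ln\|^2+9\kappa\|\nu\|_D^2$. The equations are linear with constant coefficients, so they also apply to differences:

$$\|n-n'\|\le3\sqrt\kappa\big(\|L(n-n')\|+\|\nu-\nu'\|_D\big).\tag{19}$$

It remains to bound $|\pi-\pi'|$. If $|\xi-\xi'|_m>1/\Gamma$, then (17) gives

$$|\pi-\pi'|\le5\Gamma^2\sqrt M\,(\|Ln\|+\|Ln'\|)\,\|x-x'\| .$$

Otherwise, regularity applies to $\pi-\pi'$, and

$$\big(J(\xi)^T(\pi-\pi')\big)(h)=\langle L(n-n'),Ah\rangle-\big((J(\xi)-J(\xi'))^T\pi'\big)(h).$$

The derivative of $s/V$ is $h^s/V-sh^V/V^2$. Since $|V_i|,|V_i'|\ge\frac12$ and $m_i\ge1$ on $\mathcal B$, the last term is at most $C|\pi'|\,|\xi-\xi'|_m|h|_m$ in absolute value. With (15) and (17),

$$|\pi-\pi'|\le C\Gamma^2M\big(\|L(n-n')\|+\|Ln'\|\,\|x-x'\|\big).$$

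In both cases (19) gives (H3). $\square$

We can now state the main result. Let $\xi_t$ be the state contained in $x_t$. It is admissible in every round.

**Theorem 3. (Square-root law)** *Let (1) be $\Gamma$-regular, and take any partition. Run Algorithm 1 under (S), with the parameters (3) and (6), $\chi=\sqrt\kappa$ and $\Omega=C_0\Gamma^2M$. Start from $x_0\in\mathcal X$ satisfying*

$$\sqrt\kappa\,\|r_0\|\le\frac{\sigma^2}{16\,\Omega^2},\tag{20}$$

*for example from any feasible state with exact copies. Then, for every $\eta>0$, all but at most*

$$C\,\Gamma^{10}M^6\,\frac{\sqrt\kappa}{\eta^2}$$

*of the states $\xi_1,\xi_2,\dots$ are $\eta$-KKT points of (1). Every limit point is a KKT point.*

*Under the same hypotheses, the iteration of Theorem 2 converges to a feasible state, with $\operatorname{def}(\xi_t)\le\exp(-ct/(\Gamma^2M\sqrt\kappa))$.*

**Proof of Theorem 3.** Condition (20) says that $\|r_0\|\le\varrho/2$. Let $\pi_t$ be the proper multiplier of $n_t$. Since $u_t\perp\mathcal Z$,

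$$\big(\nabla F(\xi_t)+J(\xi_t)^T\pi_t\big)(h)=-\epsilon\langle d_t,Ah\rangle .$$

By (15) and (16), $\xi_t$ is an $\eta$-KKT point whenever $5\sqrt M\,\epsilon\sqrt{E_t}\le\eta$. By Theorem 1, this fails at most $275M\Omega\epsilon/\eta^2$ times, and $\epsilon=C\Omega^4\sqrt\kappa$.

The multipliers $\nu_t,\alpha_t$ are bounded by (17), and then so is $\beta_t$. The KKT conditions therefore pass to the limit. The last claim follows from Theorem 2 and (16). $\square$

Some condition on the start is to be expected, because AC feasibility is strongly NP-hard [19]. The bound depends on the partition only through $\kappa$. Among partitions with acceptable region sizes, the best guarantee is thus given by the one that *cuts the least total admittance*.

The constants $\Gamma$ and $M$ may grow with the network, in particular when many voltage limits can bind. We next treat a class in which they do not. The smallness condition is in the spirit of the power flow solvability conditions of [20].

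**(L)** There are no shunts, and all lines have non-negative resistance and reactance. Bus 0 has $\underline V_0=\overline V_0=1$, limits $|P_0|,|Q_0|\le1$, size $m_0=2$ and a convex cost. Every other bus has $\underline V_i\le0.95$ and $\overline V_i\ge1.05$, and its cost is $(\mu/m_i)$-strongly convex on $\mathcal S_i$, where $0<\mu\le1$. Finally, $\ell:=\sum_{i\ne0}m_i\le c_0\mu$, for a sufficiently small absolute constant $c_0\le1/200$.

**Theorem 4. (Global optimum under light loading)** *Under (L), the instance is 100-regular with $\mathcal B=\{0\}$, and $M\le4$. Run Algorithm 1 as in Theorem 3, with $\Gamma=100$. Then, for $0<\eta\le1$, all but at most*

$$C\,\frac{\sqrt\kappa}\mu\log\frac2{\mu\eta}$$

*of the iterates satisfy $\operatorname{def}(\xi_t)\le\eta$ and $F(\xi_t)\le F^\star+\eta$, where $F^\star$ is the global minimum of (1).*

**Proof of Theorem 4.** With $\varphi=e^{\mathrm i\pi/4}$ we have $\operatorname{Re}(\varphi y_{ij})\ge g_{ij}/2$. Hence $\langle v,\varphi Yv\rangle\ge\mathcal E(v)/2$. Also, $Y$ annihilates constants and $\sum_i(Yv)_i=0$.

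*Regularity.* Let $\xi$ be admissible with $\operatorname{def}(\xi)\le0.01$. Testing $K(\xi)$ against $\varphi^*(V-V_0)$ gives

$$\sqrt{\mathcal E(V)}\le2(0.01+2\ell)\le0.04 .\tag{21}$$

So no voltage limit is active outside bus 0. Testing against constants gives $|s_0|\le0.02$. The limits on $s_0$ are therefore inactive at $\xi$ and at every $\xi'$ with $|\xi-\xi'|_m\le0.01$, so that $\beta_0=0$.

Let $\tau=\|J(\xi)^T\pi\|_*$. We test this form on three perturbations.

- A perturbation of $s_0$ gives $|\nu_0|\le\tau$.
- The perturbation $h^V=\varphi(\nu-\nu_0)$ gives $\frac12\sqrt{\mathcal E(\nu)}\le\tau+4\ell(|\nu_0|+\sqrt{\mathcal E(\nu)})$. Hence $\sqrt{\mathcal E(\nu)}\le2.2\tau$.
- The constant perturbation $h^V_i=V_0$ gives $2|\alpha_0|\le\tau+0.04\|\nu\|_\infty$.

Thus $|\pi|\le5\tau$, and the instance is 100-regular. It follows that $\Omega$ and $\delta\epsilon$ are bounded by absolute constants. By Theorem 1 and (17), so are $\|Ln_t\|$ and $|\pi_t|$.

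*Proof of (7).* A global minimizer $\xi^\star$ exists, because the limit points of the iterates are feasible. Rotate its voltages so that it agrees with $\xi_t$ at bus 0. Put

$$\Delta=\xi^\star-\xi_t,\qquad x^\star=A\xi^\star,\qquad S^2=\sum_{i\ne0}\frac{|\Delta s_i|^2}{m_i},\qquad k=\sqrt\kappa\,\|r_t\| .$$

The ratio $s_i/V_i$ changes by at most $2|\Delta s_i|+4m_i|\Delta V_i|$, and $\sum_{i\ne0}|\Delta s_i|\le\sqrt\ell\,S$. Test $K(\xi^\star)-K(\xi_t)$ against $\varphi^*\Delta V$ and against constants. With (16), this gives

$$\sqrt{\mathcal E(\Delta V)}\le C(k+\sqrt\ell\,S),\qquad|\Delta s_0|\le C(k+S).$$

By (15) and (16), $\|x^\star-x_t\|\le C(k+S)$. Since $\Delta V_0=0$, inequality (18) gives $\langle n_t,x^\star-x_t\rangle\le C(\ell S^2+k^2)$.

Now use strong convexity and $\nabla F(x_t)=-n_t-\epsilon(d_t+u_t)$. We obtain

$$
\begin{aligned}
F(x_t)+\epsilon\langle u_t,r_t\rangle-F^\star&\le\langle n_t+\epsilon d_t,\,x^\star-x_t\rangle-\tfrac\mu2S^2\\
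&\le\big(C\ell-\tfrac\mu4\big)S^2+\tfrac C\mu\big(\epsilon^2\|d_t\|^2+k^2\big).
\end{aligned}
$$

For small $c_0$, this is (7) with $\Theta=C/\mu$.

By (H3), $\epsilon|\langle u_t,r_t\rangle|\le Ck\le C\epsilon\sqrt{E_t}$. Both required inequalities therefore hold when $\epsilon\sqrt{E_t}\le c\mu\eta$. By Theorem 1, this fails at most

$$T+C\epsilon(\mu\eta)^{-2}\exp\big(-T/(26\Theta\epsilon)\big)$$

times, for any $T$. Take $T$ of order $\Theta\epsilon\log(2/(\mu\eta))$. $\square$

In this class a feasible start is often unnecessary. With single-bus regions, take $V_i=1$, $s_0=0$ and any $s_i\in\mathcal S_i$. Choose the copies so that the current of bus $i$ is shared among its lines in proportion to $g_{ij}$. By (4), $\|r_0\|^2\le\sum_{i\ne0}m_i^2/\sum_jg_{ij}$. On a uniform feeder with $N$ lines and $m_i=\ell/N$, we have $g_{ij}=N$ and $\kappa=N^2$, so $\sqrt\kappa\|r_0\|\le\ell$. This flat start satisfies (20) for small $\ell$, whatever the value of $N$.

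## Performance assessment

### Lower bounds for ADMM

Take any network without shunts whose lines share one R/X ratio, and any partition. Consider the *unloaded instance*: $\mathcal S_i=\{0\}$ for $i\ne0$, zero cost, and the other limits as in (L).

We apply (5) as in [1], using only the tie coordinates (2), with exact regional minimization. The weights are $\rho_{ij}=\sqrt{g_{ij}}$ and $\zeta_{ij}=\gamma\sqrt{g_{ij}}$ for some $\gamma>0$. The penalty is common to all regions, positive and non-decreasing, and it may be chosen adaptively. Let $z^\star$ correspond to the solution $V=1$.

**Theorem 5. (Cost of omitting either device)** *Let $\vartheta=1/(\gamma\kappa)$. If all regions are single buses, one may instead take $\vartheta=1/\sqrt\kappa$, whatever $\gamma$ is. Suppose that $\vartheta<1$. For a suitable position of bus 0, there are starting points $z_0\ne z^\star$ arbitrarily close to $z^\star$, with $\lambda_0=0$, such that for all $t\ge0$*

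$$\|r_{t+1}\|^2+\|z_{t+1}-z_t\|^2\ge\Big(\frac{\epsilon_1}{\epsilon_{t+1}}\Big)^2(1-\vartheta^2)^t\big(\|r_1\|^2+\|z_1-z_0\|^2\big)>0$$

*and*

$$\|z_t-z^\star\|\ge(1-t\vartheta)\,\|z_0-z^\star\| .$$

**Proof of Theorem 5.** *Reduction to a subspace.* The regional equations at the buses $i\ne0$ say that the current vanishes. After division by the common phase of the admittances, they are linear with real coefficients.

Their solutions are determined by the tie coordinates. Indeed, if those coordinates vanish, the current at bus 0 vanishes by summation. The energy on the internal lines is then zero, and so all voltages are zero.

Thus $V_0$ is a linear function of the tie coordinates, with real coefficients. For a real target near $z^\star$, the nearest solution with $|V_0|=1$ is therefore real and has $V_0=1$. It satisfies the remaining limits strictly. The regional step is consequently the projection onto $z^\star+\mathcal U$, where $\mathcal U$ is the space of tie coordinates of real solutions with $V_0=0$.

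We have $\mathcal U\cap\mathcal Z=\{0\}$, since a potential that is harmonic away from bus 0 and zero at bus 0 vanishes. Let

$$\theta=\min\{\|x-Lx\|:\ x\in\mathcal U,\ \|x\|=1\}>0 .$$

*Bounds on $\theta$.* Take two buses at effective resistance 1. Let $v$ be the harmonic potential equal to 0 and 1 at these buses, so that $\mathcal E(v)=1$. Replacing $v$ by $1-v$ if necessary, we have $\sum_{\text{ties}}g_{ij}(v_i+v_j)\ge\kappa$. Place bus 0 at the one of the two buses where $v=0$.

First, set every copy error $\omega_{ij}$ equal to 1, and solve the regional equations with $V_0=0$. In weak form, they say that

$$\mathcal E(V,v')=\sum_{\text{ties}}g_{ij}(v_i'+v_j')\quad\text{whenever }v_0'=0,$$

where $\mathcal E(\cdot,\cdot)$ is the bilinear form of $\mathcal E$. Taking $v'=v$ gives $\mathcal E(V)\ge\kappa^2$. Taking $v'=V$ then gives $\sum_{\text{ties}}g_{ij}(V_i+V_j)\ge\kappa^2$. By Cauchy-Schwarz,

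$$\|x\|^2\ge2\gamma^2\sum_{\text{ties}}g_{ij}(V_i+V_j+1)^2\ge2\gamma^2\kappa^3 .$$

By (4), $\|x-Lx\|^2=2\kappa$. Hence $\theta\le1/(\gamma\kappa)$.

Second, for single-bus regions, set $V_i=\hat V_{ij}=v_i$. Then $x\in\mathcal U$ and $\|x-Lx\|^2=2\gamma^2$, while

$$\|x\|^2\ge2\gamma^2\sum_{\text{ties}}g_{ij}(v_i+v_j)^2\ge2\gamma^2\kappa .$$

Hence $\theta\le1/\sqrt\kappa$. In both cases $\theta\le\vartheta<1$.

*Dynamics.* As in [11], we restrict the iteration to a principal plane. Put $\bar\theta=\sqrt{1-\theta^2}$, and write a minimizer in the definition of $\theta$ as $\hat x=\bar\theta\hat z+\theta\hat r$, with unit vectors $\hat z\in\mathcal Z$ and $\hat r\perp\mathcal Z$. By the first-order condition for this minimizer, the projections of $\hat z$ and $\hat r$ onto $\mathcal U$ are $\bar\theta\hat x$ and $\theta\hat x$.

If $z_t-z^\star=a_t\hat z$ and $\lambda_t/\epsilon_{t+1}=b_t\hat r$, then (5) gives

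$$a_{t+1}=\bar\theta(\bar\theta a_t-\theta b_t),\qquad b_{t+1}=\frac{\epsilon_{t+1}}{\epsilon_{t+2}}\,\bar\theta(\theta a_t+\bar\theta b_t).$$

The norm of $(a_t,b_t)$ never increases, so the reduction to $\mathcal U$ stays valid for small $a_0$. In one round, this norm is multiplied by at least $\bar\theta\epsilon_{t+1}/\epsilon_{t+2}$. Moreover,

$$\|r_{t+1}\|^2+\|z_{t+1}-z_t\|^2=\theta^2(a_t^2+b_t^2),\qquad|a_{t+1}-a_t|\le\theta|a_0| .$$

Both claims follow. $\square$

Table 1 summarizes the result. Its first column gives the asymptotic time constant of the residual, and its second column the time needed to halve the error. The unloaded instance satisfies (L), so the time constant of Algorithm 1 on it is $O(\sqrt\kappa)$.

**Table 1** Order of the lower bounds in Theorem 5, in rounds

| | Bounded non-decreasing penalty | Any non-decreasing penalty |
|---|---|---|
| Equal weights ($\gamma=1$), any partition | $\kappa^2$ | $\kappa$ |
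| Any ratio $\gamma$, single-bus regions | $\kappa$ | $\sqrt\kappa$ |

### A lower bound for all algorithms

Consider any algorithm in which a region initially knows the network, the common starting point and its own cost functions. Messages may have any size, but travel across one tie per round. Each region outputs its own part of the state.

**Theorem 6. (Optimality of the square root)** *For every even $N$ there are two instances on a feeder with single-bus regions and $\kappa=N^2$, both satisfying (L) with $\mu=1$ and sharing a feasible start, with the following property. Any algorithm that returns on both an admissible state with $\operatorname{def}(\xi)\le\eta$ and $F(\xi)\le F^\star+\eta$, where $\eta=c_0/400$, uses at least $\sqrt\kappa/2$ rounds on one of them.*

**Proof of Theorem 6.** Take a path $0,1,\dots,N$ with line admittances $N$, and let $\ell=c_0$ and $f_0=0$. For $i\ge1$, let

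$$m_i=\ell/N,\qquad\mathcal S_i=[0,m_i],\qquad f_i(s)=\frac{|s-a_i|^2}{2m_i}.$$

In the first instance all $a_i$ are 0. In the second, $a_i=m_i$ for $i>N/2$ and $a_i=0$ otherwise. The state $V=1$, $s=0$ is feasible for both.

Both instances have $F^\star=0$. For the second, the map $V_i\mapsto1+\sum_j\min(i,j)\,a_j/(NV_j)$ sends $[1,1+\ell]^N$ into itself, and a fixed point is a feasible voltage profile with $s_i=a_i$.

An acceptable output has $\sum_{i\ge1}|s_i-a_i|\le\sqrt{2\ell\eta}$ and $|\sum_{i\ge0}s_i/V_i|\le\eta$. By (21), it also has $|V_i-V_0|\le0.04$. These bounds give $|s_0|\le0.15\ell$ in the first instance and $|s_0|\ge0.3\ell$ in the second. Bus 0 must therefore distinguish the instances, and their data agree within distance $N/2$ of it. $\square$

## Conclusions

We have shown that, on regular AC OPF instances and from a nearly feasible start, a single-loop alternating direction method reaches approximate KKT points in a number of rounds proportional to $\sqrt\kappa$. For lightly loaded networks with strongly convex costs it reaches the global optimum, and this dependence on $\kappa$ cannot be improved in the worst case. The lower bounds show why both devices of [1] matter. The second multiplier retains their speed while removing the optimality gap, and the total cut admittance emerges as a criterion for partitioning.

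The guarantees have limits. Outside the lightly loaded class they concern KKT points, which need not be local minima, and their constants can grow with the number of binding voltage limits. The parameters require $\kappa$ and an upper bound on $\Gamma^2M$, and the numerical values in (6) are very conservative. Line flow limits, discrete controls, packet losses and region-dependent penalty updates are not covered, and no numerical experiments are reported.
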